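# Far-Field Gaussian Expansions in High Dimension: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the $O(D^p)$ expansions used in Gaussian summation can be shortened when nearby pairs of points are handled separately. Suppose that a single expansion on a large ball must reproduce the kernel $K$ within $\epsilon(K+\mu)$, but only on pairs with $K\le\mu^a$. For fixed $a,\epsilon\in(0,1)$, as $\mu\to0$ with $D/\log(1/\mu)\to\infty$, the least possible number of terms is
$$D\,\mu^{-2\sqrt{1-a^2}+o(1)}.$$
The lower bound allows arbitrary basis functions and arbitrary values on the excluded pairs. When in addition $D=\mu^{-o(1)}$, we find the optimal exponent for a family of criteria ranging from relative to absolute error. Under absolute error, excluding the near field lowers the exponent if and only if $a>2/\pi$.

## 1 Far-Field Gaussian Summation

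Kernel density estimation requires the sums $G(x_q)=\sum_{r=1}^N w_rK(x_q,x_r)$ over *reference points* $x_r\in\mathbb R^D$ with positive weights of total $W$, at many *query points* $x_q$. We scale the bandwidth so that
$$K(x,y)=e^{-t},\qquad t=\|x-y\|^2.$$
Fast methods replace $K$ by an *$m$-term expansion*
$$\widetilde K(x,y)=\sum_{i=1}^m\phi_i(x)\psi_i(y).$$
The moments $\sum_r w_r\psi_i(x_r)$ are computed once and shared by all queries. An error of $\epsilon(K+\mu)$ on each pair gives an error of $\epsilon(G(x_q)+\mu W)$ in each sum. With unit weights, queries among the references, and $\mu=1/N$, this is relative error $2\epsilon$. Our goal is to find the smallest possible $m$.

**Series expansions.** The fast Gauss transform (Greengard & Strain, 1991) uses $p^D$ terms at order $p$. (Lee & Gray, 2006) brought a total-degree expansion with $O(D^p)$ terms into a dual-tree algorithm with guaranteed relative error. Their error bounds apply to nodes of any size and improve with the separation between nodes. In their experiments, however, the expansion stopped helping above five dimensions. The optimal degree for polynomial approximation of the exponential was found by (Aggarwal & Alman, 2022).

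**Random features.** On a bounded domain, $D\mu^{-2}$ random cosines give absolute error $\mu$, up to a logarithmic factor in their number (Rahimi & Recht, 2007). Signed versions handle indefinite kernels; see (Wang et al., 2026). These bounds are linear in $D$ but gain nothing from separation.

**Separate treatment of the near field.** High-dimensional methods often evaluate each query's neighbors exactly and approximate the rest (March et al., 2015; Chen et al., 2021; Karppa et al., 2022). The expansion then has to be accurate only where $K\le\mu^a$, for some cutoff $0<a<1$. This far field surrounds the query and moves with it.

**Lower bounds.** The rank bound for perturbed identity matrices (Alon, 2009) shows that the exponent 2 is needed when no pair is excluded. It is applied to Gaussian features in (Mahabadi et al., 2026). In the far field the largest entries are $\mu^a$, and the same argument gives the exponent $2(1-a)$. We know of no earlier result that narrows the gap between $2(1-a)$ and $2$.

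**This paper.** We show that in high dimension the exponent is $2\sqrt{1-a^2}$, strictly between these two values. Both directions reduce to one extremal problem for bounded analytic functions on a half-plane. The construction approximates the far field by a signed mixture of Gaussians with very small total weight. The lower bound extracts such a mixture from any short expansion.

## 2 $O(D^p)$ and $O(D)$ Expansions

Write $\mu=e^{-L}$, and fix $a,\epsilon\in(0,1)$ and $s\in[0,1]$. Let $B_\rho$ be a ball of radius $\rho$ in $\mathbb R^D$. Let $m^*$ be the least number of terms of an expansion, with arbitrary real functions $\phi_i,\psi_i$, such that
$$|\widetilde K-K|\le\epsilon(\mu^sK+\mu)\tag{1}$$
for all $x,y\in B_\rho$ with $t\ge aL$. The case $s=0$ is relative error above a floor. The case $s=1$ is absolute error, up to a factor of two.

**Theorem 1.** *Let $s=0$. For every $\eta>0$ there is $C=C(a,\epsilon,\eta)$ such that, if $L\ge C$, $D\ge CL$ and $C\sqrt L\le\rho\le1/\mu$, then*
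$$D\,\mu^{-2\sqrt{1-a^2}+\eta}\le m^*\le D\,\mu^{-2\sqrt{1-a^2}-\eta}.$$

For general $s$ and $0<\theta\le\pi/2$, define
$$P_\theta(\xi)=\frac1\pi\,\frac{\sin2\theta}{\cosh2\xi-\cos2\theta},$$
$$\Lambda(\theta)=\frac\pi\theta\left[1-a\cos\theta-\int_{\mathbb R}P_\theta(\xi)\,(1-s-a\cosh\xi)_+\,d\xi\right],$$
and put $\lambda(a,s)=\inf_\theta\Lambda(\theta)$.

**Theorem 2.** *Let $0<s\le1$. Under the conditions of Theorem 1, with $C$ depending also on $s$,*
$$\mu^{-\lambda(a,s)+\eta}\le m^*\le D\,\mu^{-\lambda(a,s)-\eta}.$$
*For absolute error, $\lambda(a,1)=\min_{0<\theta\le\pi/2}\pi(1-a\cos\theta)/\theta$.*

The bounds of Theorem 2 match in exponent when $D=\mu^{-o(1)}$. We prove the factor $D$ in the lower bound only for Theorem 1.

The upper bounds hold for all $D$ and all $\rho\le1/\mu$. The lower bounds hold on the vertices of a cube of diameter $O(\sqrt L)$, so they cover expansions fitted to that dataset. They remain true if each query, in place of its near field, exempts any equally large set of references from (1).

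A condition on $D$ is necessary. By Taylor's theorem and Cramér's inequality for Hermite functions, the total-degree expansion about the center of $B_\rho$ has error $O((\sqrt2\rho)^p/\sqrt{p!})$. If $\rho^2=O(L)$, order $p=O(L)$ suffices, and for $D=o(L)$ the number of terms is $\binom{D+p-1}{D}=\mu^{-o(1)}$.

## 3 The Comparison Potential

We work with the variable $z=t/L$, extended to $\mathbb H=\{\operatorname{Re}z>0\}$. The far field is the ray $J=[a,\infty)$. With $\tau(z)=\min(z+s,1)$, the tolerance in (1) lies between $\epsilon e^{-L\tau(z)}$ and $2\epsilon e^{-L\tau(z)}$.

We use four standard facts (Ransford, 1995; Saff & Totik, 1997).

- *Maximum principle.* On $\mathbb H$ or $\mathbb H\setminus J$, a subharmonic function that is bounded above and has upper limit at most zero at every finite boundary point is at most zero.
- *Riesz representation.* A bounded subharmonic function on $\mathbb H$ that has zero boundary values and is harmonic off $J$ is the *potential* $\int_J\log\left|\frac{z-u}{z+u}\right|d\omega(u)$ of a positive measure $\omega$.
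- *Descent.* If measures on a compact interval in $J$ converge weakly and $z_n\to z$, the upper limit of their potentials at $z_n$ is at most the potential of the limit at $z$.
- *Two constants.* If an analytic function has modulus at most $2$ on a disc and at most $e^{-u}\le1$ on one radius, it has modulus at most $2e^{-(1-\kappa)u}$ on a concentric disc whose relative size depends only on $\kappa\in(0,1)$.

The map $z=a\cosh\zeta$, with $\zeta=\xi+i\theta$, takes the strip $0<\theta<\pi/2$ conformally onto $\mathbb H\setminus J$. The lower edge covers $J$ twice, the upper edge goes to the imaginary axis, and the segment $\xi=0$ goes to $(0,a)$. The function $P_\theta$ is the Poisson kernel of the lower edge. It satisfies $\int P_\theta=1-2\theta/\pi$ and $(P_\theta*\cosh)(\xi)=\cosh\xi\cos\theta$.

For a parameter $b<1$, define
$$V=P_\theta*[\,b-\tau(a\cosh(\cdot))\,],\qquad H=V+\operatorname{Re}z .$$
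As a function of $z$, $V$ is bounded and continuous on $\overline{\mathbb H}$ and harmonic off $J$. It equals $b-\tau$ on $J$ and zero on the imaginary axis, and $V\ge b-1$ everywhere. Let $M(\theta)$ be the value of $H-b$ at $\zeta=i\theta$, that is, at $z=a\cos\theta$.

**Lemma 1.** *On each line $\theta=\mathrm{const}$, $H$ is smallest at $\xi=0$. The function $M$ is concave, and*
$$M(0)=-\min(s,1-a),\qquad M(\theta)=\frac\theta\pi\,[\,2(1-b)-\Lambda(\theta)\,].\tag{2}$$
*For $s=0$ we have $M'(0)=\frac2\pi(1-b-\sqrt{1-a^2})$. Consequently*
$$2\sqrt{1-a^2}=\lambda(a,0)\le\lambda(a,s)\le2.$$

*Proof.* The identities for $P_\theta$ give (2), and also
$$H=P_\theta*[\,b-s+(a\cosh(\cdot)+s-1)_+\,].$$
The function in brackets is even and convex, so $H$ is even and convex in $\xi$. Being harmonic, $H$ is concave in $\theta$.

Let $s=0$ and $\cosh\xi_0=1/a$ with $\xi_0>0$. As $\theta\to0$, $P_\theta(\xi)/\theta\to1/(\pi\sinh^2\xi)$. Dominated convergence gives
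$$\frac\pi2M'(0)=-b+\int_{\xi_0}^\infty\frac{a\cosh\xi-1}{\sinh^2\xi}\,d\xi=-b+\frac a{\sinh\xi_0}-\coth\xi_0+1,$$
which equals $1-b-\sqrt{1-a^2}$. Since $M$ is concave and $M(0)=0$, (2) shows that $\Lambda$ is nondecreasing, with infimum $2(1-b)-\pi M'(0)=2\sqrt{1-a^2}$. Finally, $\Lambda$ is nondecreasing in $s$ and $\Lambda(\pi/2)=2$. $\square$

## 4 Error Bounds for $O(D)$ Expansions

The first lemma replaces the far field by a signed mixture over bandwidths. The second samples from this mixture. The method of the first proof, rational interpolation at nodes distributed according to a potential, is classical; see (Gonchar & Rakhmanov, 1989).

**Lemma 2.** *If $2(1-b)>\lambda(a,s)$, there is $\sigma>0$ such that for all large $L$ there is a real function $\nu$ with $\int_0^\infty e^{\beta/2}|\nu(\beta)|\,d\beta\le\mu^b$, whose transform $f(t)=\int_0^\infty e^{-\beta t}\nu(\beta)\,d\beta$ satisfies*
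$$|f(t)-e^{-t}|\le\mu^\sigma e^{-L\tau(t/L)}\qquad(t\ge aL).$$

*Proof.* By (2), some $\theta_0\in(0,\pi/2)$ has $M(\theta_0)>0$. Put $8\sigma=\min(M(\theta_0),1)$. The line $\theta=\theta_0$ maps to a branch $\Gamma$ of a hyperbola that surrounds $J$ at a positive distance. By Lemma 1, $H\ge b+8\sigma$ on $\Gamma$.

*Step 1: $V$ is a potential.* By Lemma 1, $H\ge b+M(0)$ inside $\Gamma$. At a point of $J$ with $z+s\le1$ equality holds, so $H$ has a local minimum there. At any other point of $J$, $V$ takes its minimum $b-1$. In both cases $V$ satisfies the sub-mean inequality on small circles. Thus $V$ is subharmonic on $\mathbb H$, and it is the potential of a measure $\omega$ on $J$.

*Step 2: Finitely many nodes.* Let $\gamma=\sigma/8$. On $\Gamma$ we have
$$V+(1-2\gamma)\operatorname{Re}z\ge b+7\sigma.$$
This follows from $H\ge b+8\sigma$ where $\operatorname{Re}z\le4$, and from $V\ge b-1$ elsewhere.

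The potentials of $\omega|_{[a,T]}$ are upper semicontinuous and decrease to the continuous function $V$ as $T\to\infty$. By Dini's theorem, one of them is at most $V+\sigma/2$ on $[a,(1-b)/\gamma]$. Fix this $T$, and approximate $\omega|_{[a,T]}$ weakly by finitely many atoms $z_j\in[a,T]$ of equal mass $\alpha$. The potentials of these approximations converge uniformly on $\Gamma$, because the kernels indexed by $z\in\Gamma$ are bounded and equicontinuous on $[a,T]$. By descent, they are eventually at most $V+\sigma$ on $[a,(1-b)/\gamma]$. We can therefore fix
$$v(z)=-\gamma\operatorname{Re}z+\alpha\sum_j\log\left|\frac{z-z_j}{z+z_j}\right|$$
so that
$$v\le V+\sigma\ \text{ on }J,\qquad v+\operatorname{Re}z\ge b+6\sigma+\gamma\operatorname{Re}z\ \text{ on }\Gamma.\tag{3}$$
For $z>(1-b)/\gamma$, the first inequality follows from $v\le-\gamma z\le b-1$. None of these choices depends on $L$.

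*Step 3: Interpolation.* Put
$$B(z)=e^{-\gamma Lz}\prod_j\left(\frac{z-z_j}{z+z_j}\right)^{\lceil\alpha L\rceil}.$$
Then $|B|\le e^{Lv}$ on $J$, $1/|B|=O(e^{-Lv})$ on $\Gamma$, and $|B|=O(1)$ on the line $\operatorname{Re}z=-1/L$. Let $R$ be the sum of the principal parts of $e^{-Lz}/B(z)$ at its poles, and let $F=BR$. Orient $\Gamma$ positively around $J$, and set
$$I(z)=\frac1{2\pi i}\int_\Gamma\frac{e^{-Lu}}{B(u)(z-u)}\,du .$$
The integrand decays exponentially at infinity inside $\Gamma$. The residue theorem gives $F=BI$ outside $\Gamma$, and $F=e^{-Lz}+BI$ inside. By (3),
$$|I(z)|=O\big(\mu^{b+6\sigma}/\operatorname{dist}(z,\Gamma)\big).$$
On $J$, therefore, $|F-e^{-Lz}|=O(\mu^{5\sigma}e^{-L\tau(z)})$. So $f(t)=F(t/L)$ has the stated error.

*Step 4: Total weight.* The function $f$ is $e^{-\gamma t}$ times a real rational function that vanishes at infinity and has poles only at the points $-Lz_j<-1$. By partial fractions it is the Laplace transform of a real function $\nu$. On the line $\operatorname{Re}z=-1/L$ we have $|F(z)|=O(\mu^{b+6\sigma}/(1+|z|))$. By Plancherel's theorem,
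$$\int_0^\infty e^{2\beta}\nu(\beta)^2d\beta=\frac1{2\pi}\int_{\mathbb R}|f(-1+iu)|^2du=O(L\mu^{2b+12\sigma}).$$
The Cauchy–Schwarz inequality finishes the proof. $\square$

**Lemma 3.** *Let $f$ be as in Lemma 2, with $b\ge-1/4$, and let $\rho\le1/\mu$. For large $L$ there is an expansion with $O(DL\epsilon^{-2}\mu^{-2(1-b)})$ terms such that $|\widetilde K(x,y)-f(\|x-y\|^2)|\le\epsilon\mu/2$ for all $x,y\in B_\rho$.*

*Proof.* We follow (Rahimi & Recht, 2007). Discard the part of $\nu$ beyond $6L$, which changes $f$ by at most $\mu^2$. Let $Z=\int|\nu|\le\mu^b$. Independently draw $\beta_i$ from the density $|\nu|/Z$ and standard Gaussian vectors $Y_i\in\mathbb R^D$, and put
$$\widetilde K(x,y)=\frac Zn\sum_{i=1}^n\operatorname{sign}\nu(\beta_i)\,\cos\big(\sqrt{2\beta_i}\,\langle Y_i,x-y\rangle\big).$$
This expansion has $2n$ terms, and its expectation is the truncated mixture.

The possible differences $x-y$ have a $\mu^2$-net of size at most $e^{4DL}$. Take $n=\lceil160DL\epsilon^{-2}\mu^{2b-2}\rceil$. By Hoeffding's inequality, the deviation is at most $\epsilon\mu/4$ on the whole net, except with probability $2e^{-DL}$.

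Since $n\ge D$, the matrix with rows $Y_i$ has norm at most $3\sqrt n$, except with probability $e^{-n/2}$. Both $\widetilde K$ and its expectation are then $O(Z\sqrt L)$-Lipschitz in $x-y$. Leaving the net adds an error of $O(\sqrt L\,\mu^{7/4})=o(\mu)$. $\square$

We may assume $\eta\le1$. Taking $2(1-b)=\lambda(a,s)+\eta/2$ in the two lemmas proves the upper bounds of Theorems 1 and 2.

## 5 From Expansions to Analytic Functions

Fix a small $\kappa\in(0,1/2)$, and let $A=65/\kappa^2$ and $d=\lceil A^2L\rceil$. The hard dataset $X$ is $\{0,1\}^d$, scaled to have squared diameter $AL$. Thus $t$ is $\delta=AL/d\le1/A$ times the Hamming distance. Each query $x\in X$ may declare a set of references *exempt*, of size at most $|\{y\in X:t<aL\}|$.

For real $z\ge0$, let $\mathbb E_z$ be the average over the following random pair. The point $x$ is uniform, and $y$ is obtained by flipping each bit independently with probability
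$$p(z)=\tfrac12(1-e^{-2z/A}).$$
For $z=\infty$ the two points are independent.

Call a pair *typical* if $|t/L-z|\le2\kappa$ in the case $z\le2$, and if $t\ge L$ in the case $z>2$. For $z\le2$, the mean of $t/L$ lies in $[z-4/A,z]$. Bernstein's inequality then bounds the probability of an atypical pair by $2e^{-\kappa^2AL/5}\le e^{-12L}$. The same bound holds for $z>2$, since $t$ increases stochastically with $z$.

For $z\ge a+2\kappa$, the probability of an exempt pair is also at most $e^{-12L}$. Indeed, the probability of $y$ given $x$ is nonincreasing in their distance, so the near field is the most likely set of its size.

The next lemma combines the trace-norm method for approximate rank (Lee & Shraibman, 2009) with a maximal-volume argument (Goreinov & Tyrtyshnikov, 2001). The latter is needed because exempt entries can be arbitrarily large.

**Lemma 4.** *Let $L$ be large. Suppose that $\widetilde K$ has $m\le e^{2L}$ terms, and that on non-exempt pairs*
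$$|\widetilde K|\le e^{\kappa L}\max(K,\mu).\tag{4}$$
*Then there is a function*
$$g(z)=\sum_{j=0}^dc_je^{-2jz/A},\qquad\sum_j|c_j|\le2\sqrt m\,e^{(\kappa-1)L},$$
*with the following property. For every real $z\ge a+2\kappa$ there is a set $\mathcal E_z$ of typical, non-exempt pairs, of probability at least $1-6e^{-10L}$, such that*
$$\big|g(z)-\mathbb E_z[\widetilde K\,1_{\mathcal E_z}]\big|\le\mu^2.$$

*Proof.* Call $y$ *bad* if $|\widetilde K(x,y)|>me^L$ for some $x$, and fix such a witness $x(y)$. We first show that bad points are rare.

Draw $y_0,\dots,y_n$ independently and uniformly, with $n=\lfloor e^{12L}/2\rfloor$. From the vectors $\psi(y_i)\in\mathbb R^m$, select a basis of their span of maximal volume. By Cramer's rule, every other vector is a combination of the selected ones with coefficients in $[-1,1]$. Suppose that $y_i$ is bad and no other sample is exempt for $x(y_i)$. Then $y_i$ must be selected, since otherwise (4) would give $|\widetilde K(x(y_i),y_i)|\le me^L$. At most $m$ samples are selected, so taking expectations gives
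$$(n+1)\Pr[y\text{ is bad}]\,(1-ne^{-12L})\le m.$$
Hence $\Pr[y\text{ is bad}]\le4e^{-10L}$.

Let $\widehat K$ be $\widetilde K$ with the bad columns set to zero. It has rank at most $m$, and its entries are at most $e^{3L}$ in magnitude. Let $\mathcal E_z$ consist of the typical, non-exempt pairs in which $y$ is not bad, and put $g(z)=\mathbb E_z\widehat K$. The complement of $\mathcal E_z$ has probability at most $6e^{-10L}$, so it contributes at most $6e^{-7L}\le\mu^2$ to $g(z)$. The same decomposition at $z=\infty$ gives
$$\mathbb E_\infty\widehat K^2\le e^{2(\kappa-1)L}+6e^{-4L}\le4e^{2(\kappa-1)L}.$$

Regard $\widehat K$ as an integral operator for the uniform measure on $X$. The Walsh functions $\chi_S$ are an orthonormal basis. Relative to independent uniform points, the random pair has density $\sum_Se^{-2|S|z/A}\chi_S(x)\chi_S(y)$. Therefore
$$g(z)=\sum_Se^{-2|S|z/A}\langle\chi_S,\widehat K\chi_S\rangle.$$
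The absolute values of these coefficients sum to at most the trace norm of $\widehat K$, which is at most $\sqrt m\,(\mathbb E_\infty\widehat K^2)^{1/2}$. $\square$

## 6 New Lower Bounds

We may assume $\eta<\lambda(a,s)$. Choose $b\in(0,1)$ by $2(1-b)=\lambda(a,s)-\eta/2$. Both proofs use the potential of Section 3 for a cutoff $a'$ slightly larger than $a$. We fix $a'$ first, then take $\kappa$ small, in particular with $a+2\kappa\le a'$, and finally take $L$ large. Condition (1) gives $|\widetilde K|\le3\max(K,\mu)$, so it implies (4).

For relative error we prove a statement that tolerates a large multiplicative distortion. This tolerance will supply the factor $D$.

**Lemma 5.** *Let $a<a'<a''<1$ and $1-b<\sqrt{1-a'^2}$. For small $\kappa$ and large $L$, suppose that $\widetilde K$ satisfies (4), and that $\widetilde K\ge e^{-\kappa L}K$ on non-exempt pairs with $t\le a''L$. Then $m>e^{2(1-b)L}$.*

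*Proof.* Suppose not, and take $g$ from Lemma 4. Then
$$|g|\le e^{(4\kappa-b)L}\ \text{ on }\overline{\mathbb H},\qquad|g(z)|\le e^{(4\kappa-\min(z,1))L}\ \text{ for }z\ge a'.$$
Provided $a'+2\kappa\le a''$, we also have $g(a')\ge e^{-(a'+4\kappa)L}$. Form $V$ and $H$ with cutoff $a'$ and $s=0$. The maximum principle gives
$$\tfrac1L\log|g(z)e^{Lz}|\le H-b+4\kappa\qquad\text{on }\mathbb H.\tag{5}$$

In the coordinate $\zeta$, the function $H-b$ vanishes on a real interval about $0$. By Schwarz reflection and the evenness of $\cosh$,
$$H-b=M'(0)|\theta|+O(|\zeta|^2).$$
Lemma 1 gives $M'(0)<0$. Hence on some small circle about $\zeta=0$, the mean of $H-b$ is a number $-c<0$ independent of $\kappa$ and $L$. The left side of (5) is subharmonic in $\zeta$, and it is at least $-4\kappa$ at $\zeta=0$. So $-4\kappa\le-c+4\kappa$, which is false for $\kappa<c/8$. $\square$

*Proof of the lower bound in Theorem 1.* We use entrywise powers, as in (Alon, 2009). Fix $a',a'',\kappa$ as in Lemma 5, and put $k=\lfloor D/(A^2L)\rfloor\ge1$. Place in $B_\rho$ a cube of dimension $\lceil A^2kL\rceil\le D$ and squared diameter $AL$. After multiplying squared distances by $k$, this is the dataset of Section 5 with parameter $kL$ and kernel $K^k$. The near field is unchanged.

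On non-exempt pairs, (1) gives $|\widetilde K|\le3\max(K,\mu)$. For large $L$ it also gives $\widetilde K\ge(1-\epsilon)K/2$ when $t\le a''L$. Hence $\widetilde K^k$ satisfies the hypotheses of Lemma 5 with parameter $kL$. By the multinomial theorem it has at most $\binom{m+k-1}k\le(e(m+k)/k)^k$ terms. Taking $k$-th roots in Lemma 5,
$$m\ge k\big(\mu^{-2(1-b)}/e-1\big).$$
Since $k\ge D/(2A^2L)$, this is at least $D\mu^{-2\sqrt{1-a^2}+\eta}$ for large $L$. $\square$

For $s>0$ the size of $g$ alone is not enough. We use its agreement with the Gaussian by applying a differential operator that annihilates the averaged kernel.

*Proof of the lower bound in Theorem 2.* By (2), $M<0$ on all of $[0,\pi/2]$. The formula for $M$ shows that raising the cutoff from $a$ to $a'$ raises $M$ by at most $a'-a$. So we can fix $a'\in(a,1)$ and $c>0$ for which $M\le-c$ throughout. Since $M(\pi/2)=-b$, we have $c\le b$. Take $\kappa<\min(a,c)/5$.

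Place $X$ in $B_\rho$, suppose that $m\le e^{2(1-b)L}$, and take $g$ from Lemma 4. Put
$$g_0(z)=\mathbb E_zK=\big(1-(1-e^{-\delta})p(z)\big)^d.$$
On $\overline{\mathbb H}$ this function has no zeros, and it satisfies $|g_0|\le1$ and $|g_0'/g_0|\le2L$. For real $z\ge0$, Jensen's inequality gives $g_0(z)\ge e^{-Lz}$.

Let $\Delta=g-g_0$. Then $|\Delta|\le2$ on $\overline{\mathbb H}$. By (1) and Lemma 4,
$$|\Delta(z)|\le e^{(3\kappa-\tau(z))L}\qquad(z\ge a').\tag{6}$$
For $z\ge a'$, apply the two-constants theorem to the disc of radius $\kappa$ about $z$ and the radius $[z,z+\kappa]$. Cauchy's estimate then gives $|\Delta'(z)|=O(e^{(4\kappa-\tau(z))L})$, uniformly in $z$. Now consider
$$U=g'-\frac{g_0'}{g_0}\,g=\Delta'-\frac{g_0'}{g_0}\,\Delta.$$
The first expression and the coefficient bound of Lemma 4 give $|U|\le e^{(5\kappa-b)L}$ on $\overline{\mathbb H}$. The second gives $|U(z)|\le e^{(5\kappa-\tau(z))L}$ for $z\ge a'$. By the maximum principle, $|U|\le e^{(V-b+5\kappa)L}$. On the real interval $(0,a')$ it follows that
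$$|(g/g_0)'|=|U|/g_0\le e^{(H-b+5\kappa)L}\le e^{(5\kappa-c)L}.$$

Thus $g/g_0$ changes by $o(1)$ between $0$ and $a'$. At $0$ it equals $g(0)=o(1)$. At $a'$, by (6), it differs from $1$ by at most $e^{(3\kappa+M(0))L}=o(1)$. This is a contradiction. $\square$

## 7 Exponents and Conclusions

The table gives the exponent of $1/\mu$ in the number of terms.

| cutoff $a$ | 0.5 | 0.7 | 0.8 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|---|
| Random features | 2 | 2 | 2 | 2 | 2 | 2 |
| **Optimum, absolute error** | 2 | 1.95 | 1.74 | 1.32 | 0.96 | 0.44 |
| **Optimum, relative error** | 1.73 | 1.43 | 1.20 | 0.87 | 0.62 | 0.28 |
| Perturbed-identity bound | 1 | 0.6 | 0.4 | 0.2 | 0.1 | 0.02 |

The derivative of $(1-a\cos\theta)/\theta$ has the sign of $a(\cos\theta+\theta\sin\theta)-1$. The factor $\cos\theta+\theta\sin\theta$ increases from $1$ to $\pi/2$. Hence $\lambda(a,1)=2$ exactly when $a\le2/\pi$. Under absolute error the near field must pass this threshold before it lowers the exponent, while under relative error every positive cutoff lowers it.

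To use the new expansion, evaluate it on all references through the moments, and add $w_r(K-f)$ for each near reference. Lemma 3 holds on near pairs too, so the total error is at most $\epsilon(G(x_q)+\mu W)$.

Now take unit weights, $\mu=1/N$ and $\log N\ll D\le N^{o(1)}$. By Theorem 1, an expansion valid on the whole ball can have $N^{1-\Omega(1)}$ terms exactly when $a>\sqrt3/2$. A query has at most $G(x_q)N^a$ near references. When $G(x_q)=N^{o(1)}$, the two counts balance at $a=2/\sqrt5$, where both are at most $N^{0.895}$ for large $N$. This accounting leaves out the cost of finding the near references.

In high dimension, then, the $O(D^p)$ terms of (Lee & Gray, 2006) can be replaced by a number linear in $D$, and Theorem 1 gives the best possible dependence on the error floor. The results are asymptotic, and we have not optimized the constants.

Our lower bounds count all terms of an expansion. They do not bound the running time of methods in which a query reads only a small part of a larger structure, such as hashing-based estimators (Charikar & Siminelakis, 2017). Also, the hard datasets have at least a large power of $1/\mu$ points. Whether expansions fitted to a dataset of only $1/\mu$ points can always be shorter remains open.
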